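# How many zero restrictions does a heteroskedastic SVAR need when the ties are unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroskedasticity does not separate structural shocks whose variances shift in the same proportion. Zero restrictions can resolve such a tie, but the available counting rule presumes that the tied shocks are known. This paper considers an $n$-variable SVAR with two volatility regimes and at least one lag, in which at most $m$ shocks share any one variance shift, $2\le m\le n$. Neither the ties nor the ranking of the shifts is known. We prove that the smallest number of zeros on the structural coefficients that globally identifies and labels all shocks, at almost every coefficient value and under every such configuration of ties, is

$$\binom m2+\min\Big\{(m-1)(n-m),\;1+\lceil m/2\rceil(n-m)\Big\}.$$

With fewer zeros, some tie destroys identification at almost every coefficient value. A cyclic band of zeros attains the bound, using contemporaneous coefficients alone when $n\ge m+3$. Recursive schemes need nearly twice as many zeros when $m$ and $n/m$ are large. We also give an order condition that is necessary for every pattern of zeros, and sufficient when no variable is excluded from two equations.

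*Keywords*: Heteroskedastic SVAR, eigenvalue multiplicity, global identification, order condition.

## I Introduction

A break in volatility identifies a structural vector autoregression (SVAR) up to signs and labels when the variances of the shocks change by distinct factors. Bacchiocchi, Bastianin, Kitagawa and Mirto (2024, henceforth BBKM) study heteroskedastic SVARs (HSVARs) in which some factors coincide. Their Theorem 2 shows that a block of $m$ tied shocks is exactly identified when its equations carry $m-1,m-2,\dots,0$ non-redundant zero restrictions. Heteroskedasticity can therefore replace most of the $\binom n2$ zeros that a homoskedastic model needs.

That result takes the tied block and the ranking of the shifts as given. Exclusion restrictions, however, belong to economically labelled equations, and theory seldom says which of these equations will have tied shifts. A researcher who commits to her restrictions in advance needs them to work for whichever ties occur. We ask how much of the saving survives this requirement.

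The main contribution is an exact answer. Suppose that no more than $m$ shocks share a shift. Making the scheme of BBKM available in every possible block costs about $m-1$ zeros per equation. We show that about $\lceil m/2\rceil$ zeros per equation identify and label all shocks at almost every coefficient value, and that no pattern does better. The count is exact for every $2\le m\le n$. The lower bound holds even if the variance shifts are revealed after the zeros have been chosen. The pattern that attains it uses no information about the ties or the ranking.

The main difficulty is the construction. For $m\ge4$ it has no equation with $m-1$ zeros, so the usual equation-by-equation argument cannot start. It must also handle all possible blocks at once, with each variable excluded from several equations.

As a second contribution, we give an order condition for unknown ties. It depends only on the number of zeros in each equation, and it is sufficient when different equations exclude different variables. We also determine the minimum when the ranking is known, and when identification is required at every coefficient value.

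Section II sets out the framework and Section III states the results. Section IV draws a consequence for estimation, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

### I.1 Related literature

Identification through heteroskedasticity goes back to Sentana and Fiorentini (2001) and Rigobon (2003). Lanne, Lütkepohl and Maciejowska (2010) and Lütkepohl, Shang, Uzeda and Woźniak (2024) describe what the variances identify, and Milunovich (2026) unifies these results. Lütkepohl and Woźniak (2020) and Lütkepohl, Meitz, Netšunajev and Saikkonen (2021) assess ties from the data. Carriero, Marcellino and Tornese (2024) combine heteroskedasticity with sign restrictions and instruments. The closest result to ours is Theorem 2 of BBKM. We are not aware of earlier work on the number of zeros needed when the ties are unknown.

For homoskedastic models, Rubio-Ramírez, Waggoner and Zha (2010) show that exact identification requires triangular counts of restrictions. Bacchiocchi and Kitagawa (2021) add a non-redundancy condition to their sufficiency result. Exact identification includes the existence of a structure for almost every reduced form. Our lower bound concerns uniqueness alone, so it needs a different argument. It produces the kind of isolated equivalent points that Bacchiocchi and Kitagawa (2022) study.

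Several tools come from the rigidity theory of bar frameworks. The parity argument adapts Hendrickson (1992). The transfer of stresses between equivalent structures is due to Connelly (2005), and the use of their common kernel to Gortler, Healy and Thurston (2010). The weak form of our order condition is the set of inequalities of Landau (1953) for tournament scores. Lemma 4 imitates the knot insertion of Boehm (1980).

## II HSVARs with unknown ties: definitions and identification issues

### II.1 Econometric framework

Let $x_t=(1,y_{t-1}',\dots,y_{t-l}')'$ with $l\ge1$, and consider

$$A_0y_t=A_+x_t+\varepsilon_t .$$

The shocks are Gaussian and serially independent. Their covariance matrix is $I_n$ before a known break and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ after it, with all $\lambda_i>0$. The matrix $A_0$ is invertible with positive diagonal. Rescaling its rows gives the unit-diagonal normalization of BBKM and moves no zeros.

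Write $A=(A_0,A_+)$, an $n\times p$ matrix. The reduced form is

$$\phi(A,\Lambda)=\big(A_0^{-1}A_+,\;A_0^{-1}A_0^{-1\prime},\;A_0^{-1}\Lambda A_0^{-1\prime}\big).$$

A *pattern* $Z=(Z_1,\dots,Z_n)$ lists the columns $Z_i\subset\{1,\dots,p\}\setminus\{i\}$ excluded from equation $i$. Different lags count as different variables. Put $f_i=|Z_i|$ and $f(S)=\sum_{i\in S}f_i$.

For a set $S$ of equations, $A_S$ is the corresponding submatrix of rows. The linear space $L_S$ consists of the $|S|\times p$ matrices whose row $i\in S$ vanishes on $Z_i$. The admissible set $\mathcal A$ consists of the $A\in L_{\{1,\dots,n\}}$ with $A_0$ as above and a stable reduced form. It is open in that space and contains $(I_n,0)$. "Almost every" refers to Lebesgue measure on the relevant linear space.

### II.2 Equivalent structures and robust patterns

A *block* of $\Lambda$ is a maximal set of equations with the same $\lambda_i$. Two structures have the same reduced form if and only if

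$$(\tilde A,\tilde\Lambda)=(RA,\;R\Lambda R')\quad\text{for an orthogonal }R .$$

Since $\tilde\Lambda R=R\Lambda$, we have $R_{ji}=0$ unless $\tilde\lambda_j=\lambda_i$. Each block $S$ of $\Lambda$ therefore has a *partner* $\tilde S$, the block of $\tilde\Lambda$ with the same shift, and

$$|\tilde S|=|S|,\qquad \tilde A_{\tilde S}=R_SA_S\quad\text{with }R_S\text{ orthogonal}. \tag{1}$$

The partner need not equal $S$, because no ranking is imposed. If $R$ is diagonal, the sign normalization gives $R=I_n$.

**Definition 1 (Robust pattern).** A pattern is *$m$-robust* if the following holds for almost every $A\in\mathcal A$. For every $\Lambda$ whose blocks have at most $m$ elements, no other pair $(\tilde A,\tilde\Lambda)$ with $\tilde A\in\mathcal A$ has the reduced form $\phi(A,\Lambda)$.

Several blocks may be tied at once. The definition rules out both rotations within blocks and relabellings of the shocks.

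## III The minimum number of zero restrictions

### III.1 An order condition

Let $f_{(1)}\le\dots\le f_{(n)}$ be the ordered counts.

**Theorem 1 (Order condition under unknown ties).** *Let $2\le m\le n$, and consider the condition that, for every $s\le m$,*

$$f_{(1)}+\dots+f_{(s)}>\binom s2\qquad\text{or}\qquad (f_{(1)},\dots,f_{(s)})=(0,1,\dots,s-1). \tag{2}$$

*(a) If (2) fails for some $s\le m$, the pattern is not $m$-robust. More precisely, let $s$ equations with the smallest counts form a block of $\Lambda$. Then for almost every $A\in\mathcal A$ there is $\tilde A\ne A$ in $\mathcal A$ with $\phi(\tilde A,\Lambda)=\phi(A,\Lambda)$.*

*(b) If (2) holds for every $s\le m$ and the sets $Z_i$ are pairwise disjoint, the pattern is $m$-robust.*

*Proof.* See Appendix C.

The second alternative in (2) is the scheme of BBKM. The first falls outside their Theorem 2, which considers only counts bounded by the triangular ones. Part (a) says that any other way of placing exactly $\binom s2$ zeros in a block leaves a second solution.

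### III.2 The exact minimum

Define

$$z(n,m)=\binom m2+\min\Big\{(m-1)(n-m),\;1+\lceil m/2\rceil(n-m)\Big\}.$$

**Theorem 2 (Minimum number of zeros).** *Let $2\le m\le n$. Every $m$-robust pattern has at least $z(n,m)$ zeros. There is an $m$-robust pattern with exactly $z(n,m)$ zeros, at most two of which lie outside $A_0$. If $n=m$ or $n\ge m+3$, all of them can be placed in $A_0$.*

*Proof.* See Appendix C.

For $n=m$, a triangular $A_0$ attains the bound. For $n>m$, put $h=\lceil m/2\rceil$. Then

$$z(n,m)=\begin{cases}n-1,&m=2,\\ 2n-3,&m=3,\\ h(n-1)+1,&m\ge4\text{ even},\\ h(n-2)+2,&m\ge5\text{ odd},\end{cases}$$

and the following pattern attains it.

**Definition 2 (Band pattern).** Let $d=1$ if $m$ is even and $d=2$ if $m$ is odd. Take $N$ columns labelled by the integers modulo $N$, where $N>m$ and $N\ge n-d$, and $d$ further columns.

- The *band equations* $i=1,\dots,n-d$ exclude the columns labelled $i+1,\dots,i+h$.
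- Each of the last $d$ equations, called *special*, excludes one of the further columns, a different one for each.
- If $m\le3$, the zero of equation $n$ is dropped.

For any $n>m$, one can take $N=n$, label the columns of $A_0$ in order, and take the further columns from $A_+$.

If $n\ge m+3$, one can take $N=n-d$ and use $A_0$ alone. For $d=2$, column $k\le n-2$ has label $k$, and equations $n-1$ and $n$ are assigned columns $n$ and $n-1$ respectively. For $d=1$, column $k$ has label $k$ when $2\le k\le n-1$, column $n$ has label $1$, and equation $n$ is assigned column $1$. No diagonal entry is restricted.

**Remark 1 (Recursive schemes).** To apply Theorem 2 of BBKM to every possible block, even after discarding surplus zeros, every set of $m$ equations must have counts that dominate $0,1,\dots,m-1$. This forces $f_{(s)}\ge\min\{s,m\}-1$, and hence at least

$$\binom m2+(m-1)(n-m) \tag{3}$$

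zeros. This number equals $z(n,m)$ when $m\le3$. It is strictly larger when $m\ge4$ and $n\ge m+2$. As $n\to\infty$, its ratio to $z(n,m)$ tends to $(m-1)/\lceil m/2\rceil$.

### III.3 The role of the ranking and of the null set

BBKM impose a known ranking of the shifts. If it is known before the zeros are chosen, only consecutive equations can tie.

**Proposition 1 (Known ranking).** *Let $2\le m\le n$ and $n=qm+\rho$ with $0\le\rho<m$. Modify Definition 1 by requiring both $\Lambda$ and $\tilde\Lambda$ to have non-increasing diagonals. The minimum number of zeros is then $q\binom m2+\binom\rho2$, and it is attained within $A_0$.*

*Proof.* See Appendix C.

This is the count of BBKM for the least favourable single configuration of ties. The excess of $z(n,m)$ over it is the price of not knowing the ranking.

**Proposition 2 (Identification at every point).** *Suppose that the uniqueness in Definition 1 holds at every $A\in\mathcal A$, for some $m\ge2$. Then $A_0$ has at least $\binom n2$ zeros. A triangular $A_0$ attains this number.*

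*Proof.* See Appendix C.

Without the exceptional null set, heteroskedasticity thus saves no restriction, even if only pairs of shocks can tie.

## IV Estimation without model selection

Under a robust pattern there is no need to decide which shifts are equal before estimating. Write $\theta=(A,\Lambda)$.

**Proposition 3 (Stability across ties).** *Let the pattern be $m$-robust. There is a relatively closed null set $\mathcal N\subset\mathcal A$ with the following property. If $\Theta$ is a compact set of structures with $A\in\mathcal A\setminus\mathcal N$ and blocks of size at most $m$, then for some $C<\infty$,*

$$\|\theta-\tilde\theta\|\le C\,\|\phi(\theta)-\phi(\tilde\theta)\|\qquad\text{for all }\theta,\tilde\theta\in\Theta .$$

*Proof.* See Appendix C.

Let $\hat\phi$ estimate the reduced form, and let $\hat\theta$ minimize $\|\hat\phi-\phi(\cdot)\|$ over $\Theta$. If the true value $\theta$ lies in $\Theta$, the triangle inequality gives $\|\hat\theta-\theta\|\le2C\|\hat\phi-\phi(\theta)\|$. The structural estimator inherits the uniform rate of $\hat\phi$ over $\Theta$, which may contain exact ties, near ties and well separated shifts.

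## V Examples

In the three-variable oil market model, BBKM resolve a tie between the supply and aggregate demand shocks by excluding real activity from the supply equation. That zero would not resolve a tie between the two demand shocks. By Theorem 1, excluding any other variable from one of the demand equations gives a 2-robust pattern, provided the diagonal of $A_0$ stays free. These two zeros also label the shocks, and two is the minimum.

For $n=7$ and $m=4$, Definition 2 gives

$$A_0=\begin{pmatrix}
*&0&0&*&*&*&*\\
*&*&0&0&*&*&*\\
*&*&*&0&0&*&*\\
*&*&*&*&0&0&*\\
*&*&*&*&*&0&0\\
*&0&*&*&*&*&0\\
0&*&*&*&*&*&*
\end{pmatrix}.$$

No equation has three zeros, so no block of four is recursive. Yet these 13 zeros are 4-robust, and no 12 zeros on $(A_0,A_+)$ are. Table 1 compares the counts.

**Table 1: Number of zero restrictions**

| $(n,m)$ | Known ranking | Unknown ranking, $z(n,m)$ | Recursive bound (3) | At every point |
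|---|---|---|---|---|
| $(3,2)$ | 1 | 2 | 2 | 3 |
| $(7,4)$ | 9 | 13 | 15 | 21 |
| $(10,4)$ | 13 | 19 | 24 | 45 |
| $(20,6)$ | 46 | 58 | 85 | 190 |

## VI Conclusion

We have found the exact number of zeros on the structural coefficients that protects an HSVAR, at almost every coefficient value, against all ties of at most $m$ shocks. Recursive schemes are strictly suboptimal once $m\ge4$ and $n\ge m+2$. The band pattern shows what is attainable. In an application the zeros need economic support, and Theorem 1 can be used to check a proposed pattern. We have not treated zeros on impulse responses. Nor have we determined, for $n=m+1$ and $n=m+2$, whether the bound can always be attained within $A_0$.

## Appendix A: Preliminary results

We use three standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Each is a finite union of smooth manifolds. Dimension does not increase under closure or polynomial maps. A semialgebraic set of positive measure has interior points.

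We also use mod 2 intersection theory (Guillemin and Pollack, 1974, Chapter 2). Consider a rank-$k$ vector bundle over a compact $k$-manifold without boundary. All its sections that are transversal to the zero section have the same number of zeros modulo 2.

Let $I$ be a list of $s$ equations, with repetitions allowed, and define $L_I$ and $f(I)$ as before. Under the trace inner product, $L_I^\perp$ consists of the matrices whose row $i$ is supported on $Z_i$.

Call $M\in L_I$ *regular* if $X=0$ is the only skew-symmetric matrix with $XM\in L_I$. This is the usual rank condition for local identification. It says that one of finitely many minors is nonzero, so it holds for almost every $M\in L_I$ as soon as it holds for one. It passes to subsets of the rows, by extending $X$ with zeros.

The space of *stresses* of $M$ is

$$\mathcal Y(M)=\{Y\in L_I^\perp:\ YM'\text{ is symmetric}\}.$$

Symmetry of $YM'$ means that $\langle Y,XM\rangle=0$ for all skew-symmetric $X$. Hence

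$$\dim\mathcal Y(M)\ge f(I)-\binom s2,\quad\text{with equality if and only if }M\text{ is regular}. \tag{4}$$

A zero $(i,k)$ is *spare* at $M$ if $M$ remains regular when that restriction is dropped. Applying (4) to both patterns shows that some stress then has $Y_{ik}\ne0$. A zero $(i,k)$ is *private* if no other equation of the model excludes column $k$.

Finally, we record the *recursive step*. Let $M\in L_S$, and suppose that the rows other than $i$ are linearly independent on the columns $Z_i$. If $R$ is orthogonal and $RM\in L_S$, then row $i$ of $R$ is $\pm e_i'$. If $X$ is skew-symmetric and $XM\in L_S$, then row $i$ of $X$ vanishes. In both cases equation $i$ can be deleted.

**Lemma 1 (Parity).** *Let $S$ be a block of $\Lambda$ of size $s\ge2$. Suppose either that no matrix in $L_S$ is regular, or that $f(S)\le\binom s2$ and the counts on $S$ are not a permutation of $0,\dots,s-1$. Then for almost every $A\in\mathcal A$ there is $\tilde A\ne A$ in $\mathcal A$ with $\phi(\tilde A,\Lambda)=\phi(A,\Lambda)$.*

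*Proof.* It suffices to find an orthogonal $R\ne I_s$ such that $RA_S\in L_S$ has positive entries in the positions $(i,i)$, $i\in S$. The other rows of $A$ are left unchanged.

Let $G(M)=M'M$ on $L_S$, and let $M$ have full row rank. The fibre of $G$ through $M$ consists of the matrices $RM\in L_S$ with $R$ orthogonal. The kernel of $dG_M$ consists of the matrices $XM\in L_S$ with $X$ skew-symmetric. Indeed, $\dot M'M+M'\dot M=0$ forces $\dot M$ to vanish on $\ker M$, so $\dot M=XM$, and then $X+X'=0$.

Suppose first that no matrix is regular. The rank of $dG$ is constant and less than $\dim L_S$ on an open set of full measure. By the constant rank theorem, the fibre through almost every $A_S$ contains other points arbitrarily near $A_S$. These keep the positive diagonal entries.

Otherwise almost every matrix is regular, and (4) gives $f(S)=\binom s2$. Let $D\subset L_S$ be the proper algebraic set of matrices that are not regular or have a zero in some position $(i,i)$. The map $G$ is an immersion at regular matrices of full row rank, while $\dim G(D)<\dim L_S$. Hence $G^{-1}(G(D))$ is null. Fix $M=A_S$ outside this set.

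Let $\sigma(R)\in\mathbb R^{f(S)}$ list the restricted entries of $RM$. The $f_i$ entries from row $i$ are linear in the $i$-th row $r_i$ of $R$. Thus $\sigma$ is a section of a vector bundle of rank $\binom s2$ over the quotient of the orthogonal group by sign changes of rows. This quotient is a compact manifold of dimension $\binom s2$. Every solution $RM\in L_S$ is regular, so the section is transversal to the zero section.

The bundle also has a section with no zeros. Order the equations in $S$ so that $f_1\ge\dots\ge f_s$. The counts sum to $\binom s2$ and differ from $s-1,\dots,0$, so $f_j>s-j$ for some $j$. For each $i\le j$, replace $s-j+1$ of the linear forms in $r_i$ by the first $s-j+1$ coordinates of $r_i$. At a zero of the new section, the orthonormal vectors $r_1,\dots,r_j$ would lie in a space of dimension $j-1$, which is impossible.

Hence $\sigma$ has an even number of zeros. The identity is one of them, so there is another, represented by a non-diagonal $R$. Since $RM\notin D$, the signs of its rows can be chosen to make the entries $(i,i)$ positive. ∎

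**Lemma 2 (Transfer of stresses).** *Let $I$ and $J$ be lists of $s$ equations. The following holds for almost every $M\in L_I$. If $M$ is regular, $R$ is orthogonal and $RM\in L_J$, then $f(J)\le f(I)$. If moreover $f(J)=f(I)$, then $R\,\mathcal Y(M)=\mathcal Y(RM)$, where the stresses of $RM$ refer to $J$.*

*Proof.* Decompose the algebraic set

$$\{(R,M):R\text{ orthogonal},\ M\in L_I,\ RM\in L_J\}$$

into finitely many manifolds. By Sard's theorem, almost every $M$ is a non-critical value of the projection of each manifold to $L_I$.

Fix such an $M$ and any $R$ in its fibre. Every $\dot M\in L_I$ then lifts to a tangent vector $(XR,\dot M)$ with $X$ skew-symmetric, so $XRM+R\dot M\in L_J$. For $Y\in\mathcal Y(RM)$ it follows that

$$0=\langle Y,XRM+R\dot M\rangle=\langle R'Y,\dot M\rangle .$$

Thus $R'Y\in L_I^\perp$. Also $R'YM'=R'[Y(RM)']R$ is symmetric. Therefore $R'\mathcal Y(RM)\subset\mathcal Y(M)$, and (4) gives both claims. ∎

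**Lemma 3 (Private zeros).** *Suppose that $L_S$ contains a regular matrix for every $S$ with $|S|\le m$. For almost every $A\in\mathcal A$, every $\Lambda$ with blocks of size at most $m$, and every equivalent admissible structure as in (1):*

*(a) $f(\tilde S)=f(S)$ for each block $S$.*

*(b) If equation $i\in S$ has a private zero that is spare at $A_S$, then $i\in\tilde S$ and $Re_i=\pm e_i$.*

*Proof.* Apply Lemma 2 to the finitely many pairs $(S,\tilde S)$. It gives $f(\tilde S)\le f(S)$. The blocks and their partners both partition the equations, so equality holds throughout.

For (b), let $(i,k)$ be the zero and take a stress $Y$ of $A_S$ with $Y_{ik}\ne0$. Column $k$ of $Y$ is a nonzero multiple of $e_i$. By Lemma 2, $R_SY\in L_{\tilde S}^\perp$. Its column $k$ is nonzero and can be supported only on equation $i$. ∎

## Appendix B: Identification of band equations

In this appendix $m\ge2$, $h=\lceil m/2\rceil$ and $N>m$. Every $i\in\mathbb Z_N$ indexes a band equation, with $Z_i=\{i+1,\dots,i+h\}$. In the examples, the columns without a label are set to zero.

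For a cyclic sequence of columns $(v_k)$, define the *window spaces* $V_i=\operatorname{span}(v_{i+1},\dots,v_{i+h})$. The matrix $M$ with these columns satisfies the zeros of equation $i$ exactly when its coordinate vector is orthogonal to $V_i$. The matrix $XM$ satisfies them exactly when the corresponding row of $X$ is orthogonal to $V_i$.

**Lemma 4 (Insertion).** *Let $(u_k)$ be a cyclic sequence of length $K>h$, with window spaces $U_0,\dots,U_{K-1}$. There is a cyclic sequence $(v_k)$ of length $K+1$ with window spaces $U_0,U_0,U_1,\dots,U_{K-1}$. If $\dim U_0=h$, it can be chosen so that $\operatorname{span}(v_2,\dots,v_h)$ avoids any given finite set of nonzero vectors.*

*Proof.* For $\tau\ne0$, put

$$v_1=u_1,\qquad v_k=u_k-\tau u_{k-1}\ \ (2\le k\le h),\qquad v_k=u_{k-1}\ \ (h<k\le K+1).$$

If $b\le h$, then $v_1,\dots,v_b$ and $u_1,\dots,u_b$ have the same span. In particular $V_0=U_0$.

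If $2\le a\le b\le K+1$ and $b>h$, then $v_a,\dots,v_b$ and $u_{a-1},\dots,u_{b-1}$ have the same span. This is seen by working downwards from $v_{h+1}=u_h$. For $1\le i\le K$, the window defining $V_i$ is a stretch of this second kind, possibly followed by one of the first kind. Hence $V_i=U_{i-1}$.

If $\dim U_0=h$, then $v_2,\dots,v_h$ lie in the kernel of the functional on $U_0$ that sends $u_k$ to $\tau^k$. Its value at a fixed nonzero vector of $U_0$ is a nonzero polynomial in $\tau$. So all but finitely many $\tau$ have the last property. ∎

By rotating indices and iterating, any term in the list of window spaces can be repeated any number of times. Given $K\le N$ positions $i_1<\dots<i_K$ in $\mathbb Z_N$, we can therefore find a sequence of length $N$ with $V_{i_a}=U_a$ for all $a$, where $U_K=U_0$.

**Lemma 5 (Rigidity of the band).** *Let $S\subset\mathbb Z_N$ with $|S|\le m$. Almost every $M\in L_S$ is regular and has the following property. If $\tilde S\subset\mathbb Z_N$, $|\tilde S|=|S|$, $R$ is orthogonal and $RM\in L_{\tilde S}$, then $\tilde S=S$ and $R$ is diagonal.*

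*Proof.* **Step 1.** Let $|S|=m$, and let $j\in\mathbb Z_N$ be such that $j-1$ and $j$ are not both in $S$. Consider the following conditions on $r\in\mathbb R^S$:

$$r'M\text{ vanishes on }Z_j,\qquad r'Y\text{ vanishes off }Z_j\text{ for all }Y\in\mathcal Y(M). \tag{5}$$

We claim that almost every $M\in L_S$ is regular, and that the solutions of (5) are the multiples of $e_j$ if $j\in S$, and only $0$ if $j\notin S$.

These vectors always solve (5). On the regular matrices, the orthogonal projection onto $\mathcal Y(M)$ is a rational function of $M$, so (5) is a linear system with rational coefficients. It therefore suffices to exhibit one regular $M$ with no other solution.

By symmetry take $j=1$. Write $S=\{i_1<\dots<i_m\}\subset\{1,\dots,N\}$, and index the coordinates by $a\in\mathbb Z_m$. Start from the sequence $u_a=e_a$ of length $m$, for which $U_a=\operatorname{span}(e_{a+1},\dots,e_{a+h})$.

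Set $c=1$ if $1\in S$, and $c=m$ otherwise. In the first case, assign to each position of $\mathbb Z_N$ the first element of $S$ at or after it, cyclically. In the second case, assign the last element at or before it. In both cases positions $0$ and $1$ are assigned $i_c$. Repeated use of Lemma 4 gives a sequence of length $N$ with

$$V_{i_a}=U_a\ \text{ for all }a,\qquad V_0=V_1=U_c .$$

Perform the insertion that creates $V_0=V_1$ last, and choose it so that $H=\operatorname{span}(v_2,\dots,v_h)$ contains no $e_a$. Let $M$ have columns $v_k$.

Since $h<m$, we have $e_a\perp U_a$, so $M\in L_S$. If $X$ is skew-symmetric and $XM\in L_S$, then $X_{ab}=0$ whenever $b-a\in\{1,\dots,h\}$ modulo $m$. As $m\le2h$, this gives $X=0$. So $M$ is regular.

Let $r$ satisfy (5). Then $r\perp V_1=U_c$, that is,

$$r_{c+1}=\dots=r_{c+h}=0. \tag{6}$$

Suppose that $r_a\ne0$, and put $b=a+h$. Modulo $m$, the index $a$ lies in $\{c+h+1,\dots,c+m\}$, so $b$ lies in $\{c+2h+1-m,\dots,c+h\}$. By (6), $r_b=0$.

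We have $e_b\in U_a$. We also have $e_a\in U_b$, because $1\le m-h\le h$. Choose $y$ supported on $Z_{i_a}$ and $\bar y$ supported on $Z_{i_b}$ with $My=e_b$ and $M\bar y=e_a$. Then

$$Y=e_ay'+e_b\bar y'$$

is a stress, since $YM'=e_ae_b'+e_be_a'$.

Now $r'Y=r_ay'$, so (5) shows that $y$ is supported on $Z_1=\{2,\dots,h+1\}$. Since $My=e_b\notin H$, we must have $y_{h+1}\ne0$. Hence $h+1\in Z_{i_a}$, which means $1\le i_a\le h$, and so $1\le a\le h$. If $c=m$, this contradicts (6). If $c=1$, then (6) leaves only $a=1$. This proves the claim.

**Step 2.** Take the rows of all $N$ band equations outside the finitely many null sets given by Step 1 and Lemma 2. By Fubini's theorem it suffices to prove the lemma for their submatrices. Regularity passes from sets of size $m$ to their subsets. For the second property we use induction on $|S|$.

If $\tilde S\ne S$, choose $j\in\tilde S\setminus S$ and put $x=j$. If $\tilde S=S$, choose $j\in S$ with $j-1\notin S$ and put $x=j-1$. This is possible because $|S|<N$.

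Enlarge $S$ to a set $\hat S$ of size $m$ that omits $x$, and extend $R$ by the identity on the added rows. The extended matrix maps the rows indexed by $\hat S$ into $L_J$, where $J$ lists $\tilde S$ followed by $\hat S\setminus S$. Both lists carry $mh$ zeros, so by Lemma 2 it maps stresses to stresses. Its row indexed by $j\in\tilde S$ is therefore a unit vector satisfying (5) for $\hat S$.

In the first case this contradicts Step 1. In the second case the row is $\pm e_j'$. We then delete $j$ and apply the induction hypothesis. ∎

**Lemma 6 (Adding unrestricted equations).**

*(a) Let $h\ge2$. For at most $2h-1$ band equations together with one unrestricted equation, almost every $M$ is regular.*

*(b) Let $h\ge3$, and let $I$ consist of at most $2h-3$ band equations and two unrestricted equations. For almost every $M\in L_I$, a skew-symmetric $X$ with $XM\in L_I$ vanishes outside the $2\times2$ block of the unrestricted equations.*

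*Proof.* Both properties say that a linear system has its largest possible rank, and both pass to subsets of the band equations. It is enough to give one example with the maximal number of band equations. By Lemma 4, the example may use a shorter cycle.

(a) Use a cycle of length $2h-1$ with a band equation at each position. Denote the unrestricted equation by $*$, and take $u_a=e_a+e_*$. The conditions on $X$ are

$$X_{ab}+X_{a*}=0\qquad\text{for }b=a+1,\dots,a+h .$$

The positions $a$ and $a+h$ lie in each other's windows. Adding their two conditions gives $X_{a*}=-X_{a+h,*}$. Iterating this $2h-1$ times, an odd number, gives $X_{a*}=-X_{a*}=0$. Of any two positions, one lies in the window of the other, so all $X_{ab}$ vanish too.

(b) Put $g=h-1\ge2$. Use a cycle of length $2g$, with band equations at $1,\dots,2g-1$ and none at $0$. In $\mathbb R^{2g-1}\times\mathbb R^2$ take

$$u_a=(e_a,w_a)\ \text{ with }w_a=(1,a)\quad(1\le a\le2g-1),\qquad u_0=\big(0,(0,1)\big).$$

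Let $x_a\in\mathbb R^2$ collect the last two entries of row $a$ of $X$. The window of $a$ contains $0$ exactly when $a\ge g-1$, and then $x_a=(\xi_a,0)$ for some $\xi_a$. For $b\ne0$ in the window of $a$, we have $X_{ab}+x_a\cdot w_b=0$.

If $1\le a<b\le2g-1$ and $b-a\in\{g-1,g,g+1\}$, each index lies in the window of the other, and $b\ge g$. Adding the two conditions gives

$$\xi_b=-x_a\cdot w_b. \tag{7}$$

For $a\le g-2$, equation (7) says that $\xi_b$ is affine in $b$ on $\{a+g-1,a+g,a+g+1\}$. Hence it is affine on $\{g,\dots,2g-1\}$, a statement that is trivial when $g=2$. For $a=g-1$, (7) gives $\xi_{2g-2}=\xi_{2g-1}=-\xi_{g-1}$, so the affine function is constant. For $a=g$, it gives $\xi_{2g-1}=-\xi_g$, so the constant is zero.

Thus $x_a=0$ for $a\ge g-1$. For $a\le g-2$, (7) makes $x_a$ orthogonal to two independent vectors, so $x_a=0$ as well. As in (a), all $X_{ab}$ then vanish. ∎

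## Appendix C: Proofs

**Proof of Theorem 1.** Condition (2) always holds for $s=1$, and part (a) is Lemma 1.

For (b), condition (2) implies that $f(T)\ge\binom{|T|}2$ whenever $|T|\le m$. Equality holds only if the counts on $T$ are $0,\dots,|T|-1$. In that case we call $T$ *tight*.

Fix $S$ with $|S|\le m$. A collection of pairs whose union is $T\subset S$ has at most $\binom{|T|}2\le f(T)$ members. By Hall's marriage theorem, the pairs $\{i,j\}\subset S$ can be assigned distinct zeros, each belonging to $i$ or to $j$.

If $\{i,j\}$ receives the zero $(i,k)$, let column $k$ of $M$ be $e_j$. Let the unassigned columns vanish. Since the $Z_i$ are disjoint, $M$ is well defined and lies in $L_S$. Moreover $(XM)_{ik}=X_{ij}$, so $M$ is regular.

If $i$ belongs to no tight subset of $S$, then $f_i\ge1$, and the same construction works after dropping one zero of equation $i$. That zero is private, and it is spare at almost every $A_S$. By Lemma 3, $Re_i=\pm e_i$ for every equation that lies in no tight subset of its block.

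By (2) with $s=2$, at most one equation has no zeros. Every nonempty tight set contains it, so at most one block has nonempty tight subsets. These subsets are nested. Indeed, if $|T_1|\le|T_2|=s$ and $i\in T_1\setminus T_2$, then

$$f(T_2\cup\{i\})\le\binom s2+s-1<\binom{s+1}2,$$

which is impossible within a block.

The remaining equations therefore form one tight set $T$, and $R$ restricts to an orthogonal matrix on these coordinates that maps $A_T$ into $L_T$. Apply the recursive step in decreasing order of the counts. Each submatrix involved is square and has unrestricted entries, so it is almost always nonsingular. Hence $R$ is diagonal, and $R=I_n$. ∎

**Proof of Theorem 2.** *Lower bound.* Apply (2) with $s=m$. Under the second alternative, $f_{(m)}=m-1$, and the total is at least $\binom m2+(m-1)(n-m)$. Under the first, the $m$ smallest counts sum to at least $\binom m2+1$. Then $f_{(m)}>(m-1)/2$, so $f_{(m)}\ge\lceil m/2\rceil$, and the total is at least $\binom m2+1+\lceil m/2\rceil(n-m)$.

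*Upper bound.* For $n=m$, a triangular $A_0$ is identified by uniqueness of the Cholesky factorization. For $n>m$, the band pattern has $h(n-d)+d$ zeros, or one fewer if $m\le3$. This equals $z(n,m)$, and it remains to prove robustness.

*Case $m\ge4$.* Let $|S|\le m$. We show that almost every $A_S$ is regular, and that the zero of each special equation in $S$ is spare.

- If $S$ contains no special equation, Lemma 5 applies.
- If it contains one, it has at most $m-1\le2h-1$ band equations. By Lemma 6(a), $A_S$ is regular without the private zero.
- If it contains two, then $m=2h-1$, $h\ge3$, and it has at most $2h-3$ band equations. By Lemma 6(b), the band zeros leave only the entry of $X$ that links the two special equations. Either private zero forces this entry to vanish, because the other special equation almost always has a nonzero coefficient in that column.

Lemma 3 now gives $Re_i=\pm e_i$ for each special equation. After these are deleted, $R$ maps the band equations of each block orthogonally to those of its partner. By Lemma 5 the two sets coincide and $R$ is diagonal.

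*Case $m=2$.* The sets $Z_i$ are disjoint and the counts are $0,1,\dots,1$, so Theorem 1(b) applies.

*Case $m=3$.* Each band equation has two zeros, equation $n-1$ has one private zero, and equation $n$ has none.

Let $|S|\le3$, and suppose that $S$ contains a special equation. On the two columns excluded from a band equation in $S$, a special row is unrestricted and any other row has at most one zero. The recursive step therefore removes the band equations, for almost every $A_S$. If both special equations remain, it then applies to equation $n-1$.

Thus almost every $A_S$ is regular, and only diagonal orthogonal matrices map it into $L_S$. If $n-1\in S$ and $n\notin S$, the private zero was not used, so it is spare. Sets of band equations are regular by Lemma 5, so Lemma 3 applies.

The number $2|S|-f(S)$ equals $0$, $1$, $2$ or $3$, and it determines which special equations lie in $S$. By Lemma 3(a), each block and its partner contain the same special equations. Lemmas 3(b) and 5 then give $\tilde S=S$, with $R_S$ diagonal, for each block that does not contain $n$. The block containing $n$ is the only one left, so it is its own partner, and its $R_S$ is diagonal by the preceding paragraph. ∎

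**Proof of Proposition 1.** Split the equations into $q$ consecutive groups of size $m$ and one of size $\rho$. Each group can be a block, so Lemma 1 gives the lower bound.

For the upper bound, let $f_i$ be the remainder of $i-1$ modulo $m$, and put $Z_i=\{i-f_i,\dots,i-1\}$. The ranking forces $\tilde\Lambda=\Lambda$, so each block is its own partner. Enlarge a block to an interval of $m$ equations, extending $R_S$ by the identity. The counts on this interval are $0,\dots,m-1$ in some order.

Apply the recursive step in decreasing order of the counts. When equation $i$ is reached, the other remaining equations have counts $c=0,\dots,f_i-1$. The one with count $c$ is unrestricted in column $i-f_i+c$, because it is either equation $i-f_i+c$ itself or a member of another group. The relevant square submatrix thus has an unrestricted diagonal and is almost always nonsingular. ∎

**Proof of Proposition 2.** Suppose that neither $(i,j)$ nor $(j,i)$ is restricted in $A_0$. Take $A=(I_n,0)$, with $\lambda_i=\lambda_j$ as the only tie. A small rotation of rows $i$ and $j$ changes only unrestricted entries, keeps the diagonal positive, and preserves the reduced form. So each pair of equations needs a zero in $A_0$. A triangular $A_0$ is identified at every point by the Cholesky factorization. ∎

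**Proof of Proposition 3.** By Lemma 1 and robustness, almost every $A_S$ with $|S|\le m$ is regular. The set of $A\in\mathcal A$ at which uniqueness or one of these regularity conditions fails is null and semialgebraic. Let $\mathcal N$ be its closure in $\mathcal A$, which is also null. Then $\phi$ is injective on $\Theta$.

Its derivative is also injective at each point of $\Theta$. If $(\dot A,\dot\Lambda)$ lies in the kernel, the first two components of $\phi$ give $\dot A=XA$ with $X$ skew-symmetric. The third gives $\dot\Lambda=X\Lambda-\Lambda X$. The left side is diagonal and the right side has zero diagonal, so $\dot\Lambda=0$ and $X$ is block diagonal. Regularity of each block gives $X=0$.

If no constant $C$ existed, there would be sequences $\theta_k\ne\tilde\theta_k$ in $\Theta$ with

$$\frac{\|\phi(\theta_k)-\phi(\tilde\theta_k)\|}{\|\theta_k-\tilde\theta_k\|}\to0 .$$

By compactness and injectivity, they have a common limit along a subsequence. A limit point of $(\theta_k-\tilde\theta_k)/\|\theta_k-\tilde\theta_k\|$ is then a unit vector in the kernel of the derivative at that limit, a contradiction. ∎
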